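# A Statistical and Computational Gap in Variational Inference: Inferential Model Selection with an Unknown Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian families with diagonal plus low-rank precision matrices are a standard way to scale up variational inference. Bhatia, Kuang, Ma and Wang (2022) analyzed them when the diagonal is known and the remaining eigenvalues of the posterior precision decay like $k^{-\beta}$. An efficient algorithm then reaches KL error of order $p^{1-2\beta}$ at rank $p$. We determine how far this guarantee extends when the diagonal must be learned. The best rank-$p$ approximation still has error of order $p^{1-2\beta}$. However, unless NP has randomized quasi-polynomial algorithms, the best error attainable in polynomial time is
$$p^{-\min\{2\beta-1,\ \beta+1\}+o(1)}.$$
A gap between statistical and computational accuracy therefore opens exactly at $\beta=2$. The lower bound holds for Gaussian posteriors with condition number at most two. The matching upper bound is dimension-free and needs no incoherence assumption. The gap closes if the low-rank part may have negative eigenvalues.

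## 1 Introduction

Variational inference replaces a posterior by its closest member in a tractable family, called the inferential model. A common choice is a Gaussian family whose precision matrix is a diagonal matrix plus a matrix of rank $p$. The rank sets the cost of storing and using the approximation, so one wants the smallest rank that meets a given tolerance.

Bhatia et al. (2022) gave a theory for this choice. They bound the error by an approximation term, which falls with the rank, and an optimization term, which falls polynomially with the computational budget. Enough computation therefore leaves only the approximation term.

Their inferential model has a free diagonal, but their analysis fixes it at a known multiple of the identity, and they remark that an anisotropic diagonal is an easy extension. When the diagonal is known, rescaling the coordinates gives that extension. In practice the diagonal is learned together with the low-rank part (Mishkin et al., 2018; Ong et al., 2018; Modi et al., 2024). Can an efficient algorithm still reach the approximation error? If not, how much more rank does it need? We answer both questions.

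### 1.1 Main ideas

Consider a Gaussian posterior $\pi=\mathcal N(0,A^{-1})$ on $\mathbb R^d$. Fix $\beta>1/2$ and $c\ge1$. Let $\mathcal P_\beta$ be the class of precision matrices, in all dimensions, of the form
$$A=D^*+\Psi,\qquad D^*\succeq I\text{ diagonal},\qquad \Psi\succeq0,\qquad \lambda_k(\Psi)\le c\,k^{-\beta}.$$
This is the power-law setting of Bhatia et al. (2022), except that $D^*$ is unknown. The inferential model is
$$\mathcal Q_p=\Big\{\mathcal N(\hat\theta,\Omega^{-1}):\ \Omega=D+\sum_{i=1}^p\lambda_iu_iu_i^\top\succ0,\ D\text{ diagonal},\ \lambda_i\ge0\Big\}.$$
Their definition leaves the signs of the $\lambda_i$ unstated. The weights are nonnegative in their analysis and in the usual parametrization $D+UU^\top$. We write $\mathcal Q_p^\pm$ for the family with unrestricted signs, and we treat both.

For $D^*=I$, their Theorem 1 gives, after $\Pi$ gradient evaluations and at a fixed confidence level,
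$$\mathrm{KL}(q\,\|\,\pi)\lesssim p^{1-2\beta}+\Big(\frac{pd}{\Pi}\Big)^{1/3}\sum_{k\le p}k^{-\beta}.\tag{1}$$
Since $d$ gradient evaluations reveal $A$, we give the algorithm $A$ and count running time.

**Informal version of Theorem 1.** Unless NP has randomized quasi-polynomial algorithms, no efficient algorithm finds $q\in\mathcal Q_p$ with $\mathrm{KL}(q\,\|\,\pi)\le p^{-(\beta+1)-\epsilon}$ for all $A\in\mathcal P_\beta$.

For $\beta>2$ this error is polynomially larger than the approximation error. Hence no bound like (1) survives when the diagonal is unknown.

**Informal version of Theorem 2.** A polynomial-time algorithm finds $q\in\mathcal Q_p$ such that, up to logarithmic factors in $p$,
$$\mathrm{KL}(q\,\|\,\pi)\lesssim\underbrace{p^{1-2\beta}}_{\text{Approximation error}}+\underbrace{p^{-\beta-1}}_{\text{Computational error}}.$$

The exponent $\beta+1$ arises as follows. It is easy to find a diagonal $D_0$ such that $A-D_0$ has rapidly decaying singular values, but this remainder may have negative eigenvalues. In our hard posteriors, $\Psi$ has rank about $\sqrt p$ and norm about $p^{-\beta/2}$, and the remainder has one negative eigenvalue. Removing it cheaply requires locating a hidden set that contains about a $p^{-1/2}$ fraction of the coordinates. We show that the eigenvalue can have size about $p^{-\beta/2}\cdot p^{-1/2}$ while the set stays hidden. Its square is the computational error.

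**Related work.** Convergence guarantees for Gaussian variational inference mostly concern families on which the objective is convex (Domke et al., 2023; Ko et al., 2024; Kim et al., 2026). Park et al. (2026) prove oracle lower bounds using non-Gaussian targets. Our lower bound applies to a Gaussian target that is given explicitly.

For a Gaussian posterior, minimizing the KL divergence over $\mathcal Q_p$ is maximum likelihood factor analysis of $A$. The closest earlier work is Tunçel et al. (2022). They prove that diagonal plus low-rank positive semidefinite decomposition is NP-hard, even when the fitting error may be inflated by a polynomial factor. Their formulation does not allow extra rank, so it does not limit the rate in $p$. Among algorithms, Saunderson et al. (2012) recover exact decompositions under incoherence. Musco et al. (2021) allow extra rank and obtain additive error without a sign constraint. We know of no earlier determination of the polynomial-time rate under eigenvalue decay.

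Our reduction passes through sparse solutions of linear systems, whose hardness has a long history (Arora et al., 1997; Amaldi and Kann, 1998; Foster et al., 2015; Bhattiprolu et al., 2024; Lin et al., 2026). A gap in sparsity alone does not give a KL rate. We also need a nearly optimal bound on the distance from sparse vectors, and we prove it directly.

**This paper.** Section 2 describes the algorithm and Section 3 analyzes its two stages. Section 4 gives the matching bounds and their implications for inferential model selection. Section 5 treats signed weights. All proofs are in the supplementary materials.

Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $\beta$ and $c$. We write $\sigma_k$ for the $k$th largest singular value, with $\sigma_k=0$ for $k>d$. A symmetric matrix splits into positive and negative parts as $X=X_+-X_-$, and $|X|=X_++X_-$. We set
$$\gamma=\min\{2\beta-1,\ \beta+1\}.$$

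## 2 Variational Inference with an Unknown Diagonal

The algorithm has two stages. The first estimates the diagonal while ignoring the sign constraint. The second lowers a few diagonal entries so that the remainder is nearly positive semidefinite.

**Estimating the diagonal.** A *trial at rank $r$* splits $[d]$ into $J$ and $J'$ by independent fair coins. Let $Q$ be the orthogonal projector in $\mathbb R^J$ that removes the top $r$ right singular vectors of $A_{J'J}$. For $i\in J$, set
$$\hat D_i=\frac{(A_{JJ}Q)_{ii}}{Q_{ii}}\quad\text{if }Q_{ii}\ge\tfrac12,\qquad \hat D_i=A_{ii}\quad\text{otherwise}.$$
Exchange $J$ and $J'$ to define the other entries. The use of disjoint blocks to identify a diagonal goes back to Anderson and Rubin (1956).

For each $j=1,\dots,\lceil\log_2d\rceil$, run $\lceil\log_2(d/\delta)\rceil$ trials at rank $r=2^j$. Keep the estimate $\hat D^{j}$ with the smallest value of $\sigma_{15r}(A-\hat D^j)$. Put $\hat D^0=\operatorname{diag}(A)$ and $\tau_j=(2+6/\sqrt{2\beta-1})\,c\,2^{-j\beta}$. Combine the estimates entrywise:
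$$D_0=\max\Big\{1,\ \hat D^0+\sum_{0\le j<\lceil\log_2d\rceil}\operatorname{clip}_{[-2\tau_j,\,2\tau_j]}\big(\hat D^{j+1}-\hat D^j\big)\Big\}.\tag{2}$$

**Reducing the negative part.** Let $M=A-D_0$. For $T\subseteq[d]$, let $D_T$ be $D_0$ with its entries in $T$ lowered to $1/2$. Define
$$M_T=A-D_T,\qquad N_T=(M_T)_-,\qquad F_T=\|N_T\|_F^2,\qquad B_{r,T}=\big(I+r^{2\beta}M^2\big)_{T^cT^c}.$$
Each coordinate in $T$ costs one unit of rank. We grow $T$ using two tests.

> **Algorithm 1.** Input: $A$, the rank $p$, and an integer $b\ge2$.
>
> 1. Compute $D_0$ by (2), and set $T=\emptyset$.
> 2. While $F_T>b^{1-2\beta}$ and some $i\notin T$ passes one of these tests, add $i$ to $T$:
>    - (i) $1-(B_{r,T}^{-1})_{ii}>r/(4b)$ for some $r\in\{1,2,4,\dots\}$ with $r\le b$;
>    - (ii) $(N_T^2)_{ii}>F_T/b$.
> 3. Return $\mathcal N(0,\Omega^{-1})$, where $\Omega$ is $D_T$ plus the best rank-$p$ approximation of $(M_T)_+$.

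Test (i) removes coordinates of high leverage, as in the outlier removal of Dunagan and Vempala (2004). Test (ii) removes coordinates on which the negative part concentrates.

## 3 Convergence analysis for Gaussian posteriors

The diagonal $D^*$ need not be identifiable, because $\Psi$ may itself be diagonal. The first stage recovers it up to an error of the same order as this ambiguity.

**Proposition 1** (Accuracy of the diagonal). *Let $A\in\mathcal P_\beta$. With probability at least $1-\delta$, for all $k$,*
$$\sigma_k(D_0-D^*)\lesssim k^{-\beta}\qquad\text{and}\qquad\sigma_k(M)\lesssim k^{-\beta}.\tag{3}$$

The proof is in Appendix B.1. It uses the fact that all but $O(r)$ rows of a rank-$r$ matrix are, in expectation, short linear combinations of rows in the opposite half of a random split.

We next analyze the second stage.

**Proposition 2** (Size of the negative part). *If (3) holds, then the loop in Algorithm 1 stops with*
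$$|T|\lesssim b\log b\qquad\text{and}\qquad F_T\lesssim b^{-\gamma}\log^5b.$$

The proof is in Appendix B.2. Suppose that $m\le b$ negative eigenvalues account for most of $F_T$. We show that their contribution is at most $m^{2-\beta}b^{-\beta-1}+b^{1-2\beta}$, up to logarithms. The worst value of $m$ switches from $b$ to $1$ at $\beta=2$.

## 4 Statistical and Computational Trade-offs

### 4.1 Approximation error

We first identify what unlimited computation achieves. The following lemma lets us work in Frobenius norm.

**Lemma 1.** *Let $q=\mathcal N(\hat\theta,\Omega^{-1})$ and $A\succeq I$.*

*(a) If $\hat\theta=0$ and $\Omega\succeq I/2$, then $\mathrm{KL}(q\,\|\,\pi)\le\|\Omega-A\|_F^2$.*

*(b) If $A\preceq2I$, then $\mathrm{KL}(q\,\|\,\pi)\ge\frac1{64}\min\{\|\Omega-A\|_F^2,1\}$.*

**Proposition 3.** *We have $\sup_{A\in\mathcal P_\beta}\inf_{q\in\mathcal Q_p}\mathrm{KL}(q\,\|\,\pi)\asymp p^{1-2\beta}$. The same holds for $\mathcal Q_p^\pm$.*

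Both proofs are in Appendix C. Thus freeing the diagonal leaves the approximation rate in (1) unchanged.

### 4.2 A lower bound for efficient algorithms

An algorithm receives a rational matrix $A$ and a rank $p$, and returns rational $D$, $\lambda_i$ and $u_i$. Quasi-polynomial time means $2^{(\log n)^{O(1)}}$ on inputs of length $n$.

**Theorem 1.** *Fix $\beta>1/2$ and $\epsilon>0$. Suppose a randomized quasi-polynomial algorithm has the following guarantee for all sufficiently large $p$. For every rational $A\in\mathcal P_\beta$ with $A\preceq2I$, it returns, with probability at least $2/3$, a member $q\in\mathcal Q_p$ with*
$$\mathrm{KL}(q\,\|\,\pi)\le p^{-(\beta+1)-\epsilon}.$$
*Then every problem in NP has a randomized quasi-polynomial algorithm.*

The proof is in Appendix A. It starts from Exact Cover by 3-Sets (X3C), which asks whether a given collection of triples contains a partition of $3n$ elements. This problem is NP-complete (Garey and Johnson, 1979). By adding disjoint triples of new elements, we may assume that $n=2^L$ with $L$ large.

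For a vector $z$, let
$$\operatorname{tail}_k(z)=\min_{|S|\le k}\|z_{S^c}\|_1$$
be its $\ell_1$ distance from the vectors with at most $k$ nonzero entries.

**Proposition 4.** *Put $H=2^{L^5}$. From an X3C instance one can compute, in time $H^{O(1)}$, an integer $g=2^{O(L^4)}$ and a rational affine subspace $\mathcal A\subseteq\mathbb R^{d_0}$, possibly empty, with $H\le d_0\le gH$ and the following properties.*

*(a) If there is an exact cover, some $z\in\mathcal A$ has at most $g$ nonzero entries and $\|z\|_2\le g$.*

*(b) Otherwise, every $z\in\mathcal A$ has $\operatorname{tail}_H(z)\ge1/g$.*

The sparsity, the norm, the inverse distance and the ratio $d_0/H$ are all $H^{o(1)}$. This is what makes the exponent in Theorem 1 sharp.

### 4.3 A matching upper bound

**Theorem 2.** *Let $A\in\mathcal P_\beta$, and let $p\le d$ exceed a constant depending on $\beta$ and $c$. For a suitable $b\asymp p/\log p$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\delta)$. It returns $q\in\mathcal Q_p$ with $D\succeq I/2$ such that, with probability at least $1-\delta$,*
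$$\mathrm{KL}(q\,\|\,\pi)\lesssim\big(p^{1-2\beta}+p^{-\beta-1}\big)(\log p)^{\gamma+5}.$$

The proof is in Appendix B. Proposition 3 and Theorem 1 show that the exponent $\gamma$ is optimal, unconditionally for $\beta\le2$ and under the complexity assumption for $\beta>2$.

**Practical implications for inferential model selection.** Given a KL tolerance $\nu$, the worst-case rank required is as follows, up to factors $\nu^{o(1)}$.

| Setting | $1/2<\beta\le2$ | $\beta>2$ |
|---|---|---|
| Known diagonal (Bhatia et al., 2022) | $\nu^{-1/(2\beta-1)}$ | $\nu^{-1/(2\beta-1)}$ |
| Unknown diagonal, unlimited time | $\nu^{-1/(2\beta-1)}$ | $\nu^{-1/(2\beta-1)}$ |
| Unknown diagonal, polynomial time | $\nu^{-1/(2\beta-1)}$ | $\nu^{-1/(\beta+1)}$ |

For $\beta=4$, rank $\nu^{-1/7}$ suffices statistically, but an efficient algorithm needs rank $\nu^{-1/5}$. As $\beta$ grows, the ratio of the two exponents tends to two.

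For $\beta>2$, Theorem 1 also excludes every guarantee of the form $Cp^{1-2\beta}+d^{a}\,\mathrm{time}^{-a'}$ with constants $C,a,a'>0$. Indeed, polynomial time would make the second term smaller than the first.

## 5 Extensions to Signed Inferential Models

The sign constraint is the only source of the gap.

**Theorem 3.** *Let $A\in\mathcal P_\beta$, and let $p$ exceed a constant depending on $\beta$ and $c$. Let $\Omega$ be $D_0$ plus the best rank-$p$ approximation of $M$. With probability at least $1-\delta$, $q=\mathcal N(0,\Omega^{-1})$ belongs to $\mathcal Q_p^\pm$ and $\mathrm{KL}(q\,\|\,\pi)\lesssim p^{1-2\beta}$.*

The proof is in Appendix B. Negative weights do not improve the approximation rate, by Proposition 3. They do make that rate attainable in polynomial time for every $\beta$, even though the true $\Psi$ is positive semidefinite.

## 6 Discussion

The rank selection rule of Bhatia et al. (2022) extends to an unknown diagonal, up to logarithms, exactly when $\beta\le2$. For faster decay, an efficient method must use polynomially more rank or leave the parametrization $D+UU^\top$.

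The lower bound is a worst-case statement, and its assumption is stronger than $\mathrm P\ne\mathrm{NP}$. The algorithm uses $d$ gradient evaluations and knowledge of $\beta$ and $c$. We have not determined the subpolynomial factors, or whether the gap appears for natural random posteriors.

---

# Supplementary Materials

## A Proofs for the lower bound

**Proof of Theorem 1.** Apply Proposition 4. Repeat each coordinate $H$ times, which maps $\mathcal A$ to an affine subspace $y+W$ of $\mathbb R^d$, where $d=Hd_0$ and $y\perp W$. If $\mathcal A$ is empty or $\|y\|^2>Hg^2$, there is no exact cover and we reject.

Otherwise put $r=3gH$, and choose a rational $\eta\in[\frac14r^{-\beta},\frac12r^{-\beta}]$. Writing $P_W$ for the orthogonal projector onto $W$, set
$$G=P_W-\frac{yy^\top}{2Hg^2},\qquad A=(1+\eta)I+\eta G,\qquad p=\frac{H^2}4.$$
Then $A$ is rational, $I\preceq A\preceq2I$, and $\operatorname{rank}G\le d_0+1$.

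*If there is an exact cover, then $A\in\mathcal P_\beta$.* Some $e\in y+W$ has $\|e\|^2\le Hg^2$ and support $S$ of size at most $gH$. Since $y=e-P_We$, every $x$ satisfies
$$\langle y,x\rangle^2\le2\langle e,x\rangle^2+2\langle e,P_Wx\rangle^2\le2Hg^2\big(\|x_S\|^2+\|P_Wx\|^2\big).$$
Hence $G+P_S\succeq0$, where $P_S$ is the coordinate projector. Take $\Psi=\eta(G+P_S)$ and $D^*=(1+\eta)I-\eta P_S\succeq I$. The matrix $\Psi$ has rank at most $r$ and norm at most $2\eta\le r^{-\beta}$. So $\lambda_k(\Psi)\le k^{-\beta}$ for all $k$.

*If there is no exact cover, then $A$ is far from $\mathcal Q_p$.* Let $\Omega=D+UU^\top$, where $D$ is diagonal and $U$ has $p$ columns. Put $\varepsilon=\|\Omega-A\|_F$ and $\Delta=(1+\eta)I-D$. Then
$$UU^\top=\eta G+\Delta+(\Omega-A).\tag{4}$$
So the diagonal matrix $\Delta$ is within $\varepsilon$ of a matrix of rank at most $p+d_0+1$, which is at most $H^2/2$ for large $L$. By Weyl's inequality, $S=\{i:|\Delta_i|>\varepsilon\}$ has at most $H^2/2$ elements.

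Let $v$ be the component of $y$ orthogonal to $W+\mathbb R^S$. Then $\|v\|=\min_{e\in y+W}\|e_{S^c}\|$. At most $H$ original coordinates have more than half of their copies in $S$. Proposition 4(b) and Cauchy–Schwarz give
$$\|v\|^2\ge\frac H2\cdot\frac1{g^2d_0}\ge\frac1{2g^3}.$$
We have $P_Wv=0$, $v_S=0$ and $\langle y,v\rangle=\|v\|^2$. Evaluating (4) at $v$ yields
$$0\le-\frac{\eta\|v\|^4}{2Hg^2}+2\varepsilon\|v\|^2,\qquad\text{so}\qquad\varepsilon\ge\varepsilon_0:=\frac{\eta}{8Hg^5}.$$
Since $g=H^{o(1)}$, we have $\varepsilon_0^2=H^{-2\beta-2-o(1)}=p^{-\beta-1-o(1)}$.

*Deciding X3C.* Run the assumed algorithm on $(A,p)$ up to its time bound. Accept if it returns a member of $\mathcal Q_p$ with $\|\Omega-A\|_F^2<\varepsilon_0^2$. Without an exact cover this never happens. With an exact cover, Lemma 1(b) gives
$$\|\Omega-A\|_F^2\le64p^{-\beta-1-\epsilon}<\varepsilon_0^2$$
with probability at least $2/3$, for large $L$. The matrix $A$ has bit length $2^{O(\log^5n)}$, so the total time is quasi-polynomial in $n$. ∎

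### A.1 Proofs for the affine subspace

Consider a bipartite graph with left set $X$, right set $Y$, neighborhoods $\Gamma(x)$, and left degree $s$ divisible by $8$. Call it a *$K_0$-expander* if $|\Gamma(X')|\ge\frac78s|X'|$ whenever $|X'|\le K_0$. Its matrix $E:\mathbb R^X\to\mathbb R^Y$ has columns $\phi(x)=\frac1s\mathbf 1_{\Gamma(x)}$, so $\|E\|_{1\to1}=1$.

**Fact 1** (Guruswami et al., 2009, Theorem 3.3). *Let $s$ be a prime power, let $h,m,n_0\ge1$, and let $R$ be an irreducible polynomial of degree $n_0$ over $\mathbb F_s$. Join each polynomial $f$ of degree less than $n_0$ to the $s$ points*
$$\big(j,\ f(j),\ (f^h\bmod R)(j),\ \dots,\ (f^{h^{m-1}}\bmod R)(j)\big),\qquad j\in\mathbb F_s.$$
*Every set $X'$ of at most $h^m$ polynomials has at least $\big(s-(n_0-1)(h-1)m\big)|X'|$ neighbors.*

Given $K_0=2^\kappa$ and an integer $a\ge1$, let $u$ be the least power of two with $u\ge8n_0\kappa$. Take $h=u^a$, $s=u^{a+1}$ and $m=\lceil\kappa/\log_2h\rceil$, and keep only polynomials with binary coefficients. This gives an explicit $K_0$-expander with
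$$X=\mathbb F_2^{n_0},\qquad s\le(16n_0\kappa)^{a+1},\qquad K_0\le|Y|\le s^2K_0^{1+1/a}.\tag{5}$$
The neighbors of $x$ have the form $(j,\chi_j(x))$. Each $\chi_j$ is additive because $s$ and $h$ are powers of two, as observed by Cheraghchi (2009).

**Lemma 2.** *Let $E$ be the matrix of a $K_0$-expander.*

*(a) If $|X'|\le K_0$, the restriction of $E$ to $\mathbb R^{X'}$ has a linear left inverse of $\ell_1$ operator norm at most $2$.*

*(b) For every $f\in\mathbb R^X$ and $0\le k<K_0$,*
$$\operatorname{tail}_k(f)\le2\operatorname{tail}_k(Ef)+3\operatorname{tail}_{K_0}(f).$$

The next lemma creates a large sparsity gap, although in too many variables.

**Lemma 3.** *Put $K=2^{L^3}$. In time $2^{O(L^4)}$ one can construct a rational linear subspace $\mathcal B\subseteq\mathbb R^{d_1}$ with $d_1=2^{O(L^4)}$, a linear functional $\rho$, and an integer $w=2^{O(L^2)}$ with the following properties.*

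*(a) If there is an exact cover, some $z\in\mathcal B\cap[0,1]^{d_1}$ has $\rho(z)=1$ and at most $w$ nonzero entries.*

*(b) Otherwise, $|\rho(z)|\le w\operatorname{tail}_K(z)$ for every $z\in\mathcal B$.*

**Proof of Proposition 4.** We compose $\mathcal B$ with itself, as in the gap amplification of Arora et al. (1997), and compress with an expander after each step. Umans (1999) used dispersers for a related purpose.

Put $t=L^2$, so that $K^t=H$. Use (5) with $K_0=H$, $n_0=2L^5$ and $a=L$. The resulting expander $E'$ has degree $s'=2^{O(L^2)}$ and right set $Y'$ with $H\le|Y'|\le H2^{O(L^4)}$. For large $L$ we have $|Y'|d_1\le2^{n_0}$. We may therefore identify the entries of a $Y'\times d_1$ matrix with distinct left vertices and apply $E'$ to such a matrix.

The variables are matrices $Z_1,\dots,Z_t\in\mathbb R^{Y'\times d_1}$. Write $\rho(Z_j)\in\mathbb R^{Y'}$ for the result of applying $\rho$ to each row. Define $\mathcal A$ by requiring that every row lies in $\mathcal B$, and that
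$$\rho(Z_1)=e_1,\qquad\rho(Z_{j+1})=E'Z_j\quad(1\le j<t).$$
Then $d_0=t|Y'|d_1$. Take $g=\max\{\lceil d_0/H\rceil,\ t(5ws')^t\}=2^{O(L^4)}$.

Suppose there is an exact cover. Take $z$ from Lemma 3(a), and set $Z_1=e_1z^\top$ and $Z_{j+1}=(E'Z_j)z^\top$. Then $Z_j$ has at most $(ws')^j$ nonzero entries and entrywise $\ell_1$ norm at most $w^j$. This proves (a).

Suppose there is none. Let $Z\in\mathcal A$, $\zeta=\operatorname{tail}_H(Z)$ and $\zeta_j=\operatorname{tail}_{K^j}(Z_j)$. A set of at most $kK$ entries contains more than $K$ entries in at most $k-1$ rows. Applying Lemma 3(b) to the other rows gives
$$\operatorname{tail}_{k-1}(\rho(Z_j))\le w\operatorname{tail}_{kK}(Z_j)\qquad(k\ge1).\tag{6}$$
The case $j=k=1$ gives $1\le w\zeta_1$. For $j<t$, Lemma 2(b) and (6) give
$$\zeta_j\le2\operatorname{tail}_{K^j}(\rho(Z_{j+1}))+3\zeta\le2w\zeta_{j+1}+3\zeta.$$
Since $\zeta_t\le\zeta$, we obtain $1\le w(2w+3)^{t-1}\zeta\le g\zeta$. This proves (b). ∎

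### A.2 Supporting proofs

**Proof of Lemma 2.** The argument combines the $\ell_1$ analysis of expanders in Berinde et al. (2008) with a closure operation of the kind used by Alekhnovich and Razborov (2001).

If $|X'|\le K_0$, Hall's theorem gives pairwise disjoint sets $\Gamma'(x)\subseteq\Gamma(x)$ of size $7s/8$, for $x\in X'$.

(a) Define $(G_0v)_x=\sum_{y\in\Gamma'(x)}v_y$. On $\mathbb R^{X'}$, each column of $G_0E$ has diagonal entry $7/8$. Its other entries are nonnegative and sum to at most $1/8$. Thus $\|G_0E-I\|_{1\to1}\le1/4$. Since $\|G_0\|_{1\to1}\le1$, the left inverse $(G_0E)^{-1}G_0$ has norm at most $4/3$.

(b) First suppose that $f$ has at most $K_0$ nonzero entries. Fix $S\subseteq Y$ with $|S|\le k$, and start with $U=S$. While an unmarked $x$ has more than $s/4$ neighbors in $U$, mark it and add $\Gamma(x)$ to $U$. After $j\le K_0$ steps,
$$\tfrac78sj\le|U|\le k+\tfrac34sj,$$
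so $j\le8k/s\le k<K_0$. Hence the process marks at most $k$ vertices.

Let $X'$ be the unmarked part of the support of $f$. Only $X'$ contributes to $Ef$ outside $U$. Each $x\in X'$ has at least $5s/8$ neighbors in $\Gamma'(x)\setminus U$, and at most $s/8$ neighbors in the sets $\Gamma'(x')$ with $x'\ne x$. Summing $|(Ef)_y|$ over the sets $\Gamma'(x)\setminus U$ gives
$$\|(Ef)_{S^c}\|_1\ge\big(\tfrac58-\tfrac18\big)\|f_{X'}\|_1\ge\tfrac12\operatorname{tail}_k(f).$$
For general $f$, apply this bound to its $K_0$ largest entries. Then use that $\operatorname{tail}_k$ and $E$ are $1$-Lipschitz in $\ell_1$. ∎

**Proof of Lemma 3.** Let $X_0\subseteq\mathbb F_2^{3n}$ be the set of indicator vectors of the triples, and let $X_\ell=X_{\ell-1}+X_{\ell-1}$. A sum of $n$ triples equals the all-ones vector only if the triples partition the elements. So there is an exact cover if and only if $\mathbf 1\in X_L$, an observation of Berlekamp et al. (1978).

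Use (5) with $n_0=3n$, $K_0=K^2$ and $a=1$. Then $s=2^{O(L)}$ and $|Y|=2^{O(L^3)}$. Define a linear map $C:\mathbb R^{Y\times Y}\to\mathbb R^Y$ by
$$C(\Theta)_{(j,\xi)}=s\sum_{\xi'+\xi''=\xi}\Theta_{(j,\xi'),(j,\xi'')}.$$
With entrywise norms, $\|C(\Theta)\|_1\le s\|\Theta\|_1$. Additivity of the $\chi_j$ gives
$$C\big(\phi(x')\phi(x'')^\top\big)=\phi(x'+x'').\tag{7}$$

*Construction.* We define linear spaces $\mathcal S_0,\dots,\mathcal S_L$. The first block of each vector $z$ is denoted $\operatorname{out}(z)\in\mathbb R^Y$.

- $\mathcal S_0$ consists of the vectors $(Ef,f)$ with $f\in\mathbb R^{X_0}$.
- $\mathcal S_\ell$ consists of the vectors $\big(C(\Theta),(z^y)_{y\in Y},(\tilde z^y)_{y\in Y}\big)$ with $z^y,\tilde z^y\in\mathcal S_{\ell-1}$. Here $\Theta$ is a matrix whose column $y$ equals $\operatorname{out}(z^y)$ and whose row $y$ equals $\operatorname{out}(\tilde z^y)$, for every $y$.

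Let $\rho(z)$ be the sum of the entries of $\operatorname{out}(z)$, and set
$$\mathcal B=\{z\in\mathcal S_L:\operatorname{out}(z)=\rho(z)\phi(\mathbf 1)\},\qquad w=(30s)^{L+1}.$$
There are at most $(3|Y|)^L(|Y|+|X_0|)=2^{O(L^4)}$ variables. Writing the equations requires $\phi$ only on $X_0\cup\{\mathbf 1\}$.

*Part (a).* We show that every $x\in X_\ell$ has a vector in $\mathcal S_\ell$ with output $\phi(x)$, entries in $[0,1]$, and at most $(3s)^{\ell+1}$ nonzero entries. For $\ell=0$, take $f=e_x$. For $x=x'+x''$, let $z'$ and $z''$ be the vectors for $x'$ and $x''$, and take
$$\Theta=\phi(x')\phi(x'')^\top,\qquad z^y=\phi(x'')_y\,z',\qquad\tilde z^y=\phi(x')_y\,z''.$$
The output is $\phi(x)$ by (7). There are at most $s+2s(3s)^\ell\le(3s)^{\ell+1}$ nonzero entries. Taking $x=\mathbf 1$ proves (a).

*Part (b).* We prove the following claim by induction. For $z\in\mathcal S_\ell$ and $0\le k\le K$, some $f\in\mathbb R^{X_\ell}$ with at most $k$ nonzero entries satisfies
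$$\|\operatorname{out}(z)-Ef\|_1\le(30s)^\ell\operatorname{tail}_k(z).\tag{8}$$
For $\ell=0$, keep the $k$ largest entries of the second block.

For $\ell\ge1$, put $\zeta=\operatorname{tail}_k(z)$ and $\zeta'=(30s)^{\ell-1}\zeta$. Fix a set of at most $k$ coordinates that attains $\zeta$, and let $k_y$ be the number of them in $z^y$. Then $\sum_yk_y\le k$ and $\sum_y\operatorname{tail}_{k_y}(z^y)\le\zeta$.

Apply the claim to each $z^y$ with $k_y$. This gives a set $X'\subseteq X_{\ell-1}$ of size at most $k$ and a matrix $R_1$ with $\|R_1\|_1\le\zeta'$, such that all columns of $\Theta-R_1$ lie in $E\mathbb R^{X'}$. The rows give $X''$ and $R_2$ in the same way.

Lemma 2(a) provides projections $P_1$ and $P_2$ onto $E\mathbb R^{X'}$ and $E\mathbb R^{X''}$, each of $\ell_1$ operator norm at most $2$. Therefore
$$\|\Theta-P_1\Theta P_2^\top\|_1=\|(I-P_1)R_1+P_1R_2(I-P_2)^\top\|_1\le9\zeta'.$$
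By (7), $C(P_1\Theta P_2^\top)=Ef'$ for some $f'$ supported on $X'+X''\subseteq X_\ell$. Thus $f'$ has at most $K^2$ nonzero entries, and $\|\operatorname{out}(z)-Ef'\|_1\le9s\zeta'$.

We now bring the number of nonzero entries back to $k$. Since $\operatorname{tail}_k(\operatorname{out}(z))\le\zeta$, Lemma 2(b) gives $\operatorname{tail}_k(f')\le2(\zeta+9s\zeta')$. Keeping the $k$ largest entries of $f'$ leaves total error at most $27s\zeta'+2\zeta\le30s\zeta'$. This proves (8).

Finally, suppose $\mathbf 1\notin X_L$ and $z\in\mathcal B$. Take $f$ from (8) with $k=K$. The vector $\rho(z)e_{\mathbf 1}-f$ has at most $K+1\le K^2$ nonzero entries, and its entry at $\mathbf 1$ is $\rho(z)$. Lemma 2(a) gives
$$|\rho(z)|\le2\|\operatorname{out}(z)-Ef\|_1\le w\operatorname{tail}_K(z).\qquad∎$$

## B Proofs for the upper bounds

**Proof of Theorem 2.** Assume (3), which holds with probability at least $1-\delta$. By Proposition 2, we can take $b\asymp p/\log p$ such that $|T|+b\le p$.

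The matrix $M_T-M$ has rank $|T|$, so $\lambda_{|T|+k}(M_T)\le\sigma_k(M)$. The output discards the negative part of $M_T$ and its positive eigenvalues after the $p$th. Hence
$$\|\Omega-A\|_F^2\le F_T+\sum_{k>b}\sigma_k(M)^2\lesssim b^{-\gamma}\log^5b.$$
Since $\Omega\succeq D_T\succeq I/2$, Lemma 1(a) gives the error bound.

The loop runs at most $d$ times, so the algorithm uses polynomially many matrix inversions and eigendecompositions. For rational input, inversions can be exact, and the powers in the tests and in (2) can be rounded to rationals at the cost of constant factors. Replace each eigendecomposition by an exact rational one of a matrix within Frobenius distance $\xi=d^{-C}$, for a large constant $C$. Jacobi's method with rational rotations does this in polynomial time. The inequalities below then change by $d^{O(1)}\sqrt\xi$, which is negligible. These errors do not accumulate in the matrices, since every $M_T$ is formed afresh from $A$ and $D_0$. ∎

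**Proof of Theorem 3.** By (3), $\|\Omega-A\|_F^2=\sum_{k>p}\sigma_k(M)^2\lesssim p^{1-2\beta}$. For large $p$ this implies $\Omega\succeq I/2$, and Lemma 1(a) applies. ∎

### B.1 Proofs for estimating the diagonal

**Proof of Proposition 1.** *One trial.* Write $\Psi=VV^\top+R$, where $VV^\top$ is the best rank-$r$ approximation and $V$ has rows $v_i^\top$. Then
$$\varepsilon:=\|R\|_F\le c\,r^{1/2-\beta}/\sqrt{2\beta-1}.$$
The block $A_{J'J}=V_{J'}V_J^\top+R_{J'J}$ does not involve $D^*$. By the choice of $Q$, we have $\|A_{J'J}Q\|_F\le\varepsilon$, and hence $\|V_{J'}V_J^\top Q\|_F\le2\varepsilon$. Also $\operatorname{tr}(I-Q)\le r$, so at most $2r$ indices have $Q_{ii}<1/2$.

Call $i\in J$ *covered* if $v_i=V_{J'}^\top w$ for some $w$ with $\|w\|\le1$. If $i$ is covered and $Q_{ii}\ge1/2$, then
$$|\hat D_i-D_i^*|=\frac{|w^\top V_{J'}V_J^\top Qe_i+(R_{JJ}Q)_{ii}|}{Q_{ii}}\le2\|V_{J'}V_J^\top Qe_i\|+2\|R_{JJ}Qe_i\|.$$
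These errors have Euclidean norm at most $6\varepsilon$. So at most $r$ of them exceed $6\varepsilon/\sqrt r$.

We count uncovered indices by the uniform sampling argument of Cohen et al. (2015). For $i\in S$, put $\ell_i(S)=v_i^\top(V_S^\top V_S)^+v_i$. These leverage scores sum to at most $r$ over $S$.

Take $S=J'\cup\{i\}$ and $\ell=\ell_i(S)$. The vector $a=V_S(V_S^\top V_S)^+v_i$ satisfies $V_S^\top a=v_i$ and $a_i=\|a\|^2=\ell$. If $\ell\le1/2$, then $w=a_{J'}/(1-\ell)$ satisfies $V_{J'}^\top w=v_i$ and $\|w\|^2=\ell/(1-\ell)\le1$, so $i$ is covered.

The coin of $i$ is independent of the set $J'\cup\{i\}$. Therefore
$$\mathbb E\sum_{i\in J}\ell_i(J'\cup\{i\})=\mathbb E\sum_{i\in J'}\ell_i(J')\le r.$$
The expected number of uncovered indices in both halves is thus at most $4r$. With probability at least $1/2$ there are at most $8r$. In that case at most $14r$ entries of $\hat D-D^*$ exceed $6\varepsilon/\sqrt r$ in absolute value, and we call the trial successful.

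*Selecting a trial.* With probability at least $1-\delta$, every level $r=2^j$ has a successful trial. By Weyl's inequality, that trial has
$$\sigma_{15r}(A-\hat D)\le6\varepsilon/\sqrt r+cr^{-\beta}.$$
The selected trial satisfies the same bound. A second use of Weyl's inequality gives $\sigma_{16r}(\hat D^j-D^*)\le\tau_j$. So fewer than $16\cdot2^j$ coordinates have error above $\tau_j$ at level $j$. At level $0$ none do, since $0\le\Psi_{ii}\le c$.

*Combining the levels.* Suppose a coordinate has error at most $\tau_l$ at every level $l\le j$. Then the first $j$ clips in (2) are inactive, and its final error is at most
$$\tau_j+2\sum_{l\ge j}\tau_l\lesssim2^{-j\beta}.$$
Taking the maximum with $1$ cannot increase the error. Fewer than $32\cdot2^j$ coordinates violate the supposition, and none do for $j=0$. This proves $\sigma_k(D_0-D^*)\lesssim k^{-\beta}$. The bound on $M=\Psi-(D_0-D^*)$ follows from Weyl's inequality. ∎

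### B.2 Proofs for reducing the negative part

**Proof of Proposition 2.** Fix a constant $C_0\ge1$ that serves in both bounds of (3). Adding $i$ to $T$ increases $M_T$ by at least $\frac12e_ie_i^\top$. Thus $F_T$ never increases, and $\lambda_k(N_T)\le C_0k^{-\beta}$ throughout.

*Steps caused by test (i).* Fix $r$. Since $2\beta>1$,
$$\log\det B_{r,\emptyset}\le\sum_{k\ge1}\log\big(1+C_0^2(r/k)^{2\beta}\big)\lesssim r.$$
Adding $i$ to $T$ multiplies $\det B_{r,T}$ by $(B_{r,T}^{-1})_{ii}\le1$, and the determinant stays at least $1$. A step caused by test (i) at scale $r$ lowers its logarithm by at least $r/(4b)$. There are therefore $O(b)$ such steps per scale, and $O(b\log b)$ in total.

*Steps caused by test (ii).* Write $N=N_T$, $a=Ne_i$ and $t=1/(4C_0)$. Since $(e_i-ta)(e_i-ta)^\top\succeq0$,
$$M_{T\cup\{i\}}\succeq-N+\tfrac12e_ie_i^\top\succeq-N+\tfrac t2(ae_i^\top+e_ia^\top)-\tfrac{t^2}2aa^\top.$$
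Hence $F_{T\cup\{i\}}$ is at most the squared Frobenius norm of the right side. Using $\|a\|\le\|N\|\le C_0$,
$$F_{T\cup\{i\}}\le F_T-2t\|a\|^2+t^2a^\top Na+\big(t\|a\|+\tfrac{t^2}2\|a\|^2\big)^2\le F_T-t\|a\|^2.$$
As $\|a\|^2=(N^2)_{ii}$, a step caused by test (ii) multiplies $F_T$ by at most $1-t/b$. We have $F_\emptyset\lesssim1$, and the loop stops once $F_T\le b^{1-2\beta}$. So there are $O(b\log b)$ such steps. This proves the bound on $|T|$.

*The dominant negative eigenvalues.* Now let $T$ be the final set. Write $N=N_T$ and $F=F_T$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $N$. We have $\sum_{k>b}\mu_k^2\lesssim b^{1-2\beta}$. If this sum is at least $F/2$, or if $F\le b^{1-2\beta}$, we are done. Assume otherwise, so that no $i\notin T$ passes either test.

Choose $m\le b$ to maximize $m\mu_m^2$, and put $\mu=\mu_m$ and $h=1+\log b$. Then
$$F\le2\sum_{k\le b}\mu_k^2\le2h\,m\mu^2.\tag{9}$$
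Let $P$ be the projector onto the top $m$ eigenvectors of $N$. Since $\mu^2P\preceq N^2$ and test (ii) fails,
$$P_{ii}\le\frac{F}{b\mu^2}\le\frac{2hm}b\qquad(i\notin T).\tag{10}$$

*Cancelling the largest diagonal errors.* Define a diagonal matrix by $\Delta_i=\max\{(D_0-D^*)_i,0\}$ for $i\notin T$, and $\Delta_i=0$ for $i\in T$. Since $D^*\succeq I$,
$$M_T+\Delta\succeq\Psi\succeq0.\tag{11}$$
List $T^c$ as $i_1,i_2,\dots$ in decreasing order of $\Delta$, so that $\Delta_{i_k}\le C_0k^{-\beta}$. Let $r$ be the largest power of two with $r\le\sqrt{mb}$. Let $S=\{i_k:k\le r\}$ and $B=B_{r,T}$.

Since test (i) fails, the positive semidefinite matrix $I-(B^{-1})_{SS}$ has trace at most $r^2/(4b)\le m/4$. So the eigenvectors of $(B^{-1})_{SS}$ with eigenvalue at least $1/2$ span a subspace $\mathcal Z\subseteq\mathbb R^S$ of codimension at most $m/2$. Consequently
$$\mathcal X=\{x\in\operatorname{range}P:\ x_S\in\mathcal Z\}$$
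has dimension at least $m/2$.

For $x\in\mathcal X$, let $w=(B^{-1})_{T^cS}\big((B^{-1})_{SS}\big)^{-1}x_S$, extended by zero on $T$. Then $w_S=x_S$, and
$$\|w\|^2+r^{2\beta}\|Mw\|^2=x_S^\top\big((B^{-1})_{SS}\big)^{-1}x_S\le2\|x_S\|^2.$$
Because $w$ vanishes on $T$, we have $M_Tw=Mw$. It follows that
$$w^\top|M_T|w\le\|w\|\,\|Mw\|\le r^{-\beta}\|x_S\|^2.$$
Next, $M_Tx=-Nx$, $\ 2x^\top Nw\le\frac12x^\top Nx+2w^\top Nw$, and $M_T+2N=|M_T|$. Together these give
$$(x-w)^\top M_T(x-w)\le-\tfrac12x^\top Nx+w^\top|M_T|w\le-\tfrac\mu2\|x\|^2+r^{-\beta}\|x_S\|^2.$$
The vector $x-w$ vanishes on $S$, and $\Delta_i\le C_0r^{-\beta}$ outside $S$. So
$$(x-w)^\top\Delta(x-w)\le2\sum_{i\notin S}\Delta_ix_i^2+4C_0r^{-\beta}\|x_S\|^2.$$
Adding the last two displays and using (11), we obtain
$$\mu\|x\|^2\lesssim\sum_k\max\{k,r\}^{-\beta}\,x_{i_k}^2\qquad(x\in\mathcal X).\tag{12}$$

*Conclusion.* Sum (12) over an orthonormal basis of $\mathcal X$. Use (10) for $k\le b$, and $\operatorname{tr}P=m$ for $k>b$:
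$$m\mu\lesssim\sum_k\max\{k,r\}^{-\beta}P_{i_ki_k}\le\frac{2hm}b\sum_{k\le b}\max\{k,r\}^{-\beta}+mb^{-\beta}.$$
The remaining sum equals $r^{1-\beta}+\sum_{r<k\le b}k^{1-\beta}/k$, which is at most $h\max\{r^{1-\beta},b^{1-\beta}\}$. Thus $\mu\lesssim h^2(r^{1-\beta}+b^{1-\beta})/b$. Substituting this and $r\asymp\sqrt{mb}$ into (9) gives
$$F\lesssim h^5\big(m^{2-\beta}b^{-\beta-1}+b^{1-2\beta}\big).$$
If $\beta\ge2$, use $m\ge1$. If $\beta<2$, use $m\le b$. In both cases $F\lesssim h^5b^{-\gamma}$. ∎

## C Proofs for the approximation error

**Proof of Lemma 1.** (a) This is the bound used by Bhatia et al. (2022) for their Theorem 1. The sum of the two directed divergences is
$$\tfrac12\operatorname{tr}\big(\Omega^{-1}(A-\Omega)A^{-1}(A-\Omega)\big)\le\tfrac12\|\Omega^{-1}\|\,\|A^{-1}\|\,\|A-\Omega\|_F^2.$$

(b) Let $t_i$ be the eigenvalues of $A^{-1/2}\Omega A^{-1/2}$, and let $f(t)=1/t-1+\log t$. Dropping the mean term gives $\mathrm{KL}(q\,\|\,\pi)\ge\frac12\sum_if(t_i)$. Since $f(1)=0$ and $f'(t)=(t-1)/t^2$, we have $f(t)\ge\frac18\min\{(t-1)^2,1\}$. Finally, $A\preceq2I$ gives $\sum_i(t_i-1)^2\ge\frac14\|\Omega-A\|_F^2$. ∎

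**Proof of Proposition 3.** For the upper bound, let $\Omega$ be $D^*$ plus the best rank-$p$ approximation of $\Psi$, and apply Lemma 1(a).

For the lower bound, take $d=4p$, $\Lambda=\operatorname{diag}(k^{-\beta})_{k\le2p}$ and
$$A=I+\frac12\begin{pmatrix}\Lambda&\Lambda\\\Lambda&\Lambda\end{pmatrix}.$$
Then $A\in\mathcal P_\beta$ and $A\preceq2I$. For any member of $\mathcal Q_p^\pm$, the off-diagonal blocks of $\Omega$ have rank at most $p$. Hence
$$\|\Omega-A\|_F^2\ge\frac12\sum_{p<k\le2p}k^{-2\beta}\gtrsim p^{1-2\beta},$$
and Lemma 1(b) completes the proof. ∎
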